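# Streaming-F²L: The Exact Convergence Threshold of Flexible Aggregation When Clients Train While Uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with flexible aggregation (F²L) over an orthogonal frequency-division multiple access (OFDMA) uplink, a client stops training when its upload begins. This paper asks whether it has to stop. If training continues and each model entry is read when it is transmitted, the server receives a vector whose entries come from different local iterations $I,\dots,J$. We determine when aggregating such vectors converges for smooth, strongly convex losses with a common minimizer and condition number $\kappa$. Let $X=1-(1-1/\kappa)^I$ and $Y=1-(1-1/\kappa)^J$. For $J\le(1+\sqrt2)I$, damped aggregation converges linearly for every dimension, client selection, and upload order if
$$\frac{Y-X}{Y+X}<\frac{2\sqrt Y}{1+Y}.$$
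If the inequality is reversed, it can converge to a wrong model, however small the server step. The critical condition number is asymptotic to $16I^3/(J-I)^2$ as $J/I\to1$, and neither a common upload order nor entrywise reweighting improves the constant 16. For longer uploads, we determine the threshold within a factor of six. Starting each upload at a random entry removes the threshold.

## I. Introduction

Wireless federated learning (FL) runs against a deadline. In each round, a client must receive the global model, train it, and return it over a shared uplink. F²L [2] accommodates unequal clients by accepting a local model after any number of iterations and rescaling the update; see also [3]. Hu *et al.* [1] place F²L on an OFDMA air interface. Their selection of clients, subchannels, and modulations rests on one trade-off: training ends when the upload begins, so a slow upload costs local iterations.

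An OFDMA upload, however, is a stream of symbols, and the last model entry is not needed until the round ends. F²L already accepts different iteration counts from different clients. Can it accept different iteration counts from different *entries* of the same client?

The client would keep training, and the transmitter would read each entry when its turn comes. We call this scheme *Streaming-F²L* and the received vector a *torn model*. The scheme needs no second copy of the model and no client state between rounds. The latter matters under fading, since a selected client may not be selected again soon.

The difficulty is that a torn model need not be a convex combination of local iterates. It can be farther from the optimum than the broadcast model even when every local iterate is closer.

### A. Related Work

Computation and communication have been overlapped in local stochastic gradient methods [4]–[7], typically by carrying the work done during a transfer into later rounds. DreamDDP [8] and Streaming DiLoCo [9] synchronize different parts of a model at different times. There, all parts accumulate the same number of iterations between their synchronizations. In Streaming-F²L, each round restarts from the broadcast model, so the entries accumulate different numbers.

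Inconsistent reads are familiar in asynchronous coordinate descent [10], where the admissible parallelism is known up to constants [11]. In that setting, the inconsistent vector is used to evaluate a gradient. Here it is the model being averaged.

Exact worst cases of gradient methods have been found through performance estimation [12]–[14], and path lengths are bounded in [15]. Separate worst-case bounds do not locate our threshold. Combining the contraction factor $(1-1/\kappa)^I$ with the tight gradient bound for smooth convex functions [16] certifies at most $\kappa<I(I+1)/(J-I)$. For $(I,J)=(9,10)$ this is 90, whereas the true threshold is about 14,400. We know of no earlier convergence threshold for torn uploads. Table I summarizes the comparison.

Our proofs borrow the smooth convex interpolation inequality [13], [17], a summation in the style of proximal-point analysis [18], and Baillon's idea of a slowly rotating convex gradient trajectory [19]. For straight trajectories, our condition has the form of Gustafson's criterion for a product of positive operators to be accretive [20]. The main step here is to show that no other trajectory is worse.

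**Table I. Related work**

| Work | Main topic | Difference of this paper |
|---|---|---|
| [1]–[3] | Iteration counts vary among clients | They also vary within one upload |
| [4]–[9] | Overlap with persistent workers | Clients keep no state |
| [10], [11] | Gradients at inconsistent points | Inconsistent models are aggregated |
| [12]–[16] | Worst cases of gradient methods | Exact threshold for entrywise mixtures of iterates |

### B. Contribution and Organization

- We derive a closed-form convergence threshold. It is exact for $J\le(1+\sqrt2)I$, which covers uploads occupying up to about 58% of the available time.
- Beyond the threshold, we construct an attracting false solution, although all clients have the same minimizer.
- We show that a common upload order and entrywise aggregation coefficients cannot remove the threshold, and that they leave its leading constant unchanged for short uploads.
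- We convert the threshold into an OFDMA rate constraint, and prove that a random starting entry makes this constraint unnecessary.

Section II describes the system, and Section III states the problem. Section IV analyzes convergence. Section V treats the selection of rates and upload orders. Section VI gives numerical values, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Assumptions

### A. F²L Model

A base station (BS) serves $M$ clients with losses $F_m:\mathbb R^d\to\mathbb R$ and positive data weights $p_m$ summing to one. Let $\omega^*$ minimize $\sum_m p_mF_m$. In round $\tau$, a selected client starts from $x_m(0)=\omega^\tau$ and computes
$$x_m(n+1)=x_m(n)-\eta\nabla F_m(x_m(n)).\tag{1}$$
It uploads a vector $y_m$, and the BS sets
$$\omega^{\tau+1}=\omega^\tau+\sum_m\varrho_m(y_m-\omega^\tau).\tag{2}$$

This is the increment form of F²L used in [2] and in the convergence proof of [1]. There, a selected client that completes $I_m$ of at most $A$ iterations has $\varrho_m=Ap_m/I_m$, and an unselected client has $\varrho_m=0$. We allow any nonnegative coefficients, including these multiplied by a server step size. We call $\Gamma=\sum_m\varrho_m$ the *gain*.

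### B. Transmission Model

As in [1], let $\lambda_{m,k,l}\in\{0,1\}$ assign subchannel $k$ and a modulation of rate $r_l$ to client $m$. The client's rate is $R_m=\sum_{k,l}\lambda_{m,k,l}r_l$, so an $N$-bit model takes time $N/R_m$ to upload. All uploads end at the deadline, a time $T$ after the broadcast is received.

### C. Computing Model

An iteration costs $\mu$ operations, and client $m$ performs $\beta_m$ operations per second. Its iteration counts at the start and end of the upload are
$$I_m=\left\lfloor\frac{\beta_m(T-N/R_m)}{\mu}\right\rfloor,\qquad J_m=\min\left\{A,\left\lfloor\frac{\beta_mT}{\mu}\right\rfloor\right\}.\tag{3}$$
We assume $1\le I_m\le J_m$ and call $(I_m,J_m)$ the *window*. Entry $j$ is read after $n_{m,j}$ iterations:
$$[y_m]_j=[x_m(n_{m,j})]_j,\qquad I_m\le n_{m,j}\le J_m.\tag{4}$$
The upload order determines these *read counts*. The system of [1] is the case $n_{m,j}=I_m$. Selections, windows, and read counts may change between rounds.

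## III. Problem Statement

We address two problems.

**P1:** For which windows does (2), with a suitable gain, converge to $\omega^*$ regardless of the losses, selections, and upload orders?

**P2:** Can this set of windows be enlarged by choosing the upload order, or by weighting each entry according to its read count?

To isolate the effect of tearing, we first take exact gradients and losses with a common minimizer. Ordinary F²L then converges for every fixed gain in $(0,1]$, so any failure is caused by training during the upload. Section V-B allows gradient noise and different minimizers.

## IV. Convergence Analysis of Streaming-F²L

### A. Definitions and Assumptions

**Assumption 1.** Each $F_m$ is $\rho$-strongly convex with an $L_c$-Lipschitz gradient, $\eta\le1/L_c$, and $\kappa\triangleq1/(\eta\rho)>1$.

**Assumption 2.** Gradients are exact, and $\omega^*$ minimizes every $F_m$.

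For $\eta=1/L_c$, which is the case in all our counterexamples, $\kappa$ is the usual condition number. For a window $(I,J)$, define
$$q=1-\frac1\kappa,\quad X=1-q^I,\quad Y=1-q^J,\quad \Lambda=\frac{Y-X}{Y+X}\cdot\frac{1+Y}{2\sqrt Y}.\tag{5}$$

**Definition 1 (Critical condition number).** A window is *safe* at $\kappa$ if some gain $\Gamma>0$ makes (2) converge to $\omega^*$ for all dimensions, initial models, losses satisfying Assumptions 1 and 2, coefficients with sum $\Gamma$, and read counts in the window. The supremum of such $\kappa$ is $\kappa^*(I,J)$.

Safety is preserved when $\kappa$ decreases or the window shrinks, since the set of instances becomes smaller.

### B. Convergence Analysis

The key estimate concerns one client, whose index we suppress.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $y$ be a torn model obtained from $\omega$. Suppose that either*

1. *$J\le(1+\sqrt2)I$ and $\bar\Lambda=\Lambda$, or*
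2. *$\kappa\le12I$ and $\bar\Lambda=0.98$.*

*Then there is a number $P\ge\frac{X+Y}{4}\|\omega-\omega^*\|^2$ such that*
$$\langle\omega-y,\omega-\omega^*\rangle\ge(1-\bar\Lambda)P,\qquad \|\omega-y\|^2\le6P.\tag{6}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\delta>0$. Suppose that every client selected in round $\tau$ satisfies the hypotheses of Lemma 1 with $\bar\Lambda_m\le1-\delta$, and that $\Gamma\le\delta/6$. Then, for all read counts,*
$$\|\omega^{\tau+1}-\omega^*\|^2\le\Big(1-\frac\delta4\sum_m\varrho_m(X_m+Y_m)\Big)\|\omega^\tau-\omega^*\|^2.\tag{7}$$

*Proof.* Subtract $\omega^*$ from (2) and expand the squared norm. By (6), the cross term is at most $-2\delta\sum_m\varrho_mP_m$. By Cauchy–Schwarz and (6), the quadratic term is at most $6\Gamma\sum_m\varrho_mP_m$. Their sum is at most $-\delta\sum_m\varrho_mP_m$. The lower bound on $P_m$ gives (7). ∎

The converse holds for every window.

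**Theorem 2.** *If $\Lambda>1$, there are losses satisfying Assumptions 1 and 2, fixed read counts in $\{I,J\}$, and a model $\omega^\circ\ne\omega^*$ with the following property. With equal coefficients, $\omega^\circ$ is a fixed point of (2) for every gain. For every $\Gamma\in(0,1]$, the iteration converges linearly to $\omega^\circ$ from a neighborhood of $\omega^\circ$.*

*Proof.* See Appendix B. ∎

These losses are ridge-regularized smoothed hinge functions. Rescaling the example makes $\|\omega^\circ-\omega^*\|$ arbitrarily large. The two theorems give our answer to **P1**.

**Corollary 1.** *For $I<J\le(1+\sqrt2)I$, the value $\kappa^*(I,J)$ is the unique root of $\Lambda=1$. In particular,*
$$\kappa^*(I,J)=(16+o(1))\frac{I^3}{(J-I)^2}\qquad\text{as }J/I\to1.\tag{8}$$
*For all $J\ge2I$, we have $12I\le\kappa^*(I,J)\le69I$.*

*Proof.* Both $X/Y=\sum_{i<I}q^i/\sum_{i<J}q^i$ and $Y$ decrease strictly with $\kappa$. Hence $\Lambda$ increases strictly from $0$ to $\infty$, and Theorems 1 and 2 give the first claim.

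Put $\theta=(J-I)/I$ and $\kappa=cI/\theta^2$, with $c$ fixed. As $\theta\to0$,
$$X\sim Y\sim\theta^2/c,\qquad Y-X\sim\theta^3/c.\tag{9}$$
Thus $\Lambda\to\sqrt c/4$, which proves (8).

The bound $12I$ follows from case 2 of Lemma 1 and Theorem 1. For the upper bound, it suffices to take $J=2I$ and $\kappa=69I$. Then $X\le1/69$ and $Y=X(2-X)$. Here $\Lambda$ decreases with $X$ and exceeds $1.0009$ at $X=1/69$, so Theorem 2 applies. ∎

The clients in Theorem 2 use different upload orders. A natural repair is to give them the same order and replace the F²L factor $A/I_m$ by $A/n_{m,j}$ in entry $j$. This does not remove the threshold.

**Theorem 3.** *Let $d\ge3$, and let all clients use the same read counts, with some entry read at $I$ and another at $J>I$. In each of the following cases, there are at most four losses satisfying Assumptions 1 and 2, data weights $p_m$, and a broadcast model $\omega^\circ\ne\omega^*$ for which $\sum_mp_my_m=\omega^\circ$.*

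*(a) The window satisfies*
$$\sqrt{\frac XY}<\frac{1-2\sqrt Y-Y}{1+2\sqrt Y-Y}.$$

*(b) For a fixed $c>16$, we have $\kappa\ge cI^3/(J-I)^2$, and $J/I$ is sufficiently close to one, depending only on $c$.*

*Proof.* See Appendix C. ∎

A coefficient that depends only on an entry and its read count factors out of $\sum_mp_m[y_m-\omega^\circ]_j=0$. Hence $\omega^\circ$ remains a fixed point under every such reweighting. Case (a) applies to every window with $J>I$ once $\kappa$ is large. Case (b) shows that the constant in (8) does not improve.

## V. Rate and Upload Order Selection for Streaming-F²L

### A. Rate Constraint for Arbitrary Orders

Rearranging $\Lambda<1$ gives
$$I>\frac{1}{\ln q}\ln\left[1-Y\left(\frac{1-\sqrt Y}{1+\sqrt Y}\right)^2\right].\tag{10}$$
For $J=J_m$, let $I_m^{\min}$ be the least integer $I\ge J_m/(1+\sqrt2)$ satisfying (10). If $\mu I_m^{\min}/\beta_m<T$, then by (3) the client's window is safe whenever
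$$R_m\ge\frac{N}{T-\mu I_m^{\min}/\beta_m}.\tag{11}$$
The lower rate constraint in Problem P5 of [1] is (11) with $I_m^{\min}$ replaced by one. Safe streaming can therefore be imposed on that program by changing one constant per client.

### B. Random Starting Entry

Now let each client transmit its entries cyclically, starting from a uniformly random entry. The starting entry is drawn anew in each round, independently of everything else. Let all clients participate, and let the read count at each position of a client's stream be the same in every round. Then $n_{m,j}$ has the same distribution for all $j$. Write $n_m$ for a random variable with this distribution.

The BS applies flexible aggregation entrywise, with server step $\gamma$:
$$\omega_j^{\tau+1}=\omega_j^\tau+\gamma\sum_mp_m\frac{A}{n_{m,j}}[y_m-\omega^\tau]_j.\tag{12}$$

**Theorem 4.** *Let Assumption 1 hold, $\|\nabla F_m(\omega^*)\|\le b$ for all $m$, and $0<\gamma A\le\min_mI_m$. Let the gradients in (1) carry noise that is conditionally unbiased, has conditional variance at most $\sigma^2$, and is sampled independently by the clients. Put*
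$$\alpha=\gamma A\sum_mp_m\,\mathbb E\frac{1-q^{2n_m}}{n_m},\qquad S=\sum_mp_m^2\,\mathbb E\frac1{n_m}.$$
*Then, for all windows and every $\kappa$,*
$$\sqrt{\mathbb E\|\omega^\tau-\omega^*\|^2}\le(1-\alpha)^{\tau/2}\|\omega^0-\omega^*\|+\gamma A\eta\sigma\sqrt{\frac S\alpha}+\frac{2\gamma A\eta^2L_c(Ab+\sqrt A\sigma)}{\alpha}.\tag{13}$$

*Proof.* See Appendix D. ∎

Under Assumption 2, the last two terms vanish, so convergence in mean square is linear with no threshold. Together with Theorem 3, this answers **P2**.

In general, $\alpha\sim2\gamma A\eta\rho$ as $\eta\to0$. The last two terms of (13) are then $O(\sqrt\eta)$ and $O(\eta)$. If training stops when the upload begins, $S$ equals $\sum_mp_m^2/I_m$, the scheduling objective of [1]. Streaming replaces each $I_m$ by the harmonic mean of the client's read counts.

## VI. Numerical Results

The values below are evaluations of the preceding formulas, not training experiments. Table II takes $J=10$, the iteration limit used in [1]. Its last row assumes read counts distributed uniformly over the window.

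**Table II. Thresholds and effective iteration counts for $J=10$**

| $I$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $\kappa^*(I,10)$, to three digits | 342 | 623 | 1,270 | 3,220 | 14,400 |
| $1/\mathbb E[1/n_m]$ | 7.10 | 7.74 | 8.35 | 8.93 | 9.47 |

The failure can be checked by hand with two clients. Take $\kappa=100$, $(I,J)=(1,2)$, and $\omega^*=0$. Formula (23) below, with $a=(8.95,-6)$, gives the local trajectory
$$(1,1)\to(0.9005,\ 1.05)\to(0.801995,\ 1.0995).$$
The first client sends entry 1 first and uploads $(0.9005,1.0995)$. The second is its mirror image and uploads $(1.0995,0.9005)$. Both clients move closer to the optimum at every iteration, yet their average upload is the broadcast model $(1,1)$.

## VII. Conclusion

An F²L client need not stop training when its upload begins. With arbitrary upload orders, this is safe up to a critical condition number, which we determined exactly for $J\le(1+\sqrt2)I$. A common order and entrywise weights do not remove this limit, whereas a random starting entry does. For wider windows, we proved only $12I\le\kappa^*\le69I$. The exact value in that range and the case of nonconvex losses remain open.

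## Appendix A: Proof of Lemma 1

Translate so that $\omega^*=0$ and $F(0)=0$. Write $x_n$ for the local iterates, and set
$$x^+=x-\eta\nabla F(x),\quad \varepsilon=1-q,\quad Z_n=1-q^n,\quad g_n=\|x_n-x_{n+1}\|,$$
$$\bar x=\frac{x_I+x_J}{2},\qquad P=\langle x_0-\bar x,x_0\rangle,\qquad \ell=\sum_{n=I}^{J-1}g_n.$$

*Step 1: The effect of tearing.* We have $y-\bar x=\frac12\sum_{n=I}^{J-1}\Sigma_n(x_{n+1}-x_n)$. Here $\Sigma_n$ is diagonal, with $j$-th entry $+1$ if $n<n_j$ and $-1$ otherwise. Thus $\|y-\bar x\|\le\ell/2$. The map $x\mapsto x^+$ is $q$-Lipschitz, so $\|\bar x\|\le\|x_0\|$ and hence $\|x_0-\bar x\|^2\le2P$. Therefore
$$\langle x_0-y,x_0\rangle\ge P-\tfrac12\ell\|x_0\|,\qquad\|x_0-y\|\le\sqrt{2P}+\tfrac12\ell.\tag{14}$$

*Step 2: A one-step inequality.* The function $\psi(x)=\frac12\|x\|^2-\eta F(x)$ is convex, with $q$-Lipschitz gradient $x^+$. By [17, Thm. 2.1.5],
$$\psi(x)\ge\psi(z)+\langle z^+,x-z\rangle+\frac{1}{2q}\|x^+-z^+\|^2.$$
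Define
$$\Phi(x)=2\eta F(x)-\|x-x^+\|^2=2\langle x,x^+\rangle-\|x^+\|^2-2\psi(x).$$
The inequality becomes
$$\|x-z^+\|^2\ge\|x-x^+\|^2+q^{-1}\|x^+-z^+\|^2+\Phi(x)-\Phi(z).\tag{15}$$
Put $\Phi_n=\Phi(x_{n-1})$ for $n\ge1$. The choices $(x,z)=(x_n,x_{n-1})$ and $(0,x_{n-1})$ give
$$\Phi_n-\Phi_{n+1}\ge(1+q^{-1})g_n^2,\qquad \Phi_n\ge\frac\varepsilon q\|x_n\|^2.\tag{16}$$

*Step 3: Summation.* Define the step function $v(Z)=g_n/(\varepsilon q^n)$ on $[Z_n,Z_{n+1})$. It is nonincreasing, because $g_{n+1}\le qg_n$. Integrating over each of these intervals gives $\ell=\int_X^Yv\,dZ$ and
$$\begin{aligned}E_n&\triangleq\int_0^{Z_n}2Zv^2\,dZ=\sum_{k<n}\Big(q^{-k}+(1+q^{-1})\sum_{i<k}q^{-i}\Big)g_k^2,\\ Q&\triangleq\int_X^Y2(1-Z)v^2\,dZ=\frac{1+q}{\varepsilon}\sum_{k=I}^{J-1}g_k^2.\end{aligned}$$
In the first identity, the coefficient of $g_k^2$ on each side is $(2q^{-k}-1-q)/\varepsilon$.

Apply (15) with $x=x_i$, multiply by $q^{-i}$, and sum over $0\le i<n$. The distances telescope. Bounding each $\Phi_{i+1}-\Phi_n$ by (16) yields
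$$\|x_0-z^+\|^2\ge q^{-n}\|x_n-z^+\|^2+E_n+\frac{q^{1-n}Z_n}{\varepsilon}\big(\Phi_n-\Phi(z)\big).\tag{17}$$
Taking $z=x_{n-1}$ gives $\|x_0-x_n\|^2\ge E_n$.

By (16), $(q/\varepsilon)\Phi_J\ge\|x_J\|^2$ and $(q/\varepsilon)\Phi_I\ge\|x_J\|^2+Q$. Taking $z=0$ in (17), with $n=J$ and then $n=I$, therefore gives
$$(1+Y)\|x_J\|^2\le(1-Y)(\|x_0\|^2-E_J),\tag{18}$$
$$\|x_I\|^2+X\|x_J\|^2\le(1-X)(\|x_0\|^2-E_I)-XQ.\tag{19}$$

*Step 4: Combination.* Put $B=2(1-X)/(1+Y)$. Adding $B/2$ times (18) to (19) gives
$$\|x_I\|^2+\|x_J\|^2\le B\|x_0\|^2-(1-X)E_I-(B-1+X)E_J-XQ.$$
We also have the identity
$$4P=2\|x_0\|^2-\|x_I\|^2-\|x_J\|^2+\|x_0-x_I\|^2+\|x_0-x_J\|^2.$$
It follows that
$$\begin{aligned}4P&\ge(2-B)\|x_0\|^2+(2-X)E_I+(B+X)E_J+XQ\\&=(2-B)\|x_0\|^2+\int_0^Yv^2\,dW,\end{aligned}\tag{20}$$
where $W(Z)=(2+B)Z^2$ for $Z\le X$ and $W(Z)=2XZ+BZ^2$ for $Z\ge X$. Direct substitution shows that
$$2-B=\frac{2(X+Y)}{1+Y}\ge X+Y,\qquad W(Y)=(2-B)Y.$$
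If $I=J$, then $\ell=0$, and (14) and (20) prove the lemma. Assume $I<J$ from now on.

*Step 5: Case 1.* Since $Y/X\le J/I\le1+\sqrt2$ and $B\le2$, we have
$$B(Y-X)^2\le2BX^2\le(2+B)X^2.$$
Hence, for $X\le Z\le Y$,
$$W(Z)-W(Y)\frac{Z-X}{Y-X}=(Y-Z)\left[\frac{(2+B)X^2}{Y-X}-B(Z-X)\right]\ge0.$$
On $[0,Y)$, the nonincreasing function $v^2$ is a nonnegative combination of indicators of intervals $[0,Z_n)$. Apply the last inequality to those with $Z_n\ge X$, and $W\ge0$ to the others. With Cauchy–Schwarz, this gives
$$\int_0^Yv^2\,dW\ge\frac{W(Y)}{Y-X}\int_X^Yv^2\,dZ\ge\frac{W(Y)\ell^2}{(Y-X)^2}.$$
Substituting into (20) and using the arithmetic-geometric mean inequality,
$$P\ge\frac{X+Y}{2(1+Y)}\left(\|x_0\|^2+\frac{Y\ell^2}{(Y-X)^2}\right)\ge\frac{\ell\|x_0\|}{2\Lambda}.\tag{21}$$
The first inequality in (21) also gives $4P\ge(X+Y)\|x_0\|^2$ and $4P\ge\ell^2$. Now (14) proves (6).

*Step 6: Case 2.* The read counts also lie in every window $(I,J')$ with $J'\ge J$. We may therefore let $J\to\infty$ in (14) and (20), with $P$ and $\ell$ denoting the limits. Then $Y\to1$ and $B\to1-X$. Cauchy–Schwarz on $[X,1)$ gives
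$$4P\ge(1+X)\|x_0\|^2+\ell^2/c_X,$$
where
$$c_X=\int_X^1\frac{dZ}{2X+2(1-X)Z}=\frac{-\ln(X(2-X))}{2(1-X)}.$$
The integral decreases with $X$. For $\kappa\le12I$, we have $X\ge1-e^{-1/12}>0.079$, so $c_X<1.03$. Consequently,
$$\tfrac12\ell\|x_0\|\le\sqrt{\frac{c_X}{1+X}}\,P\le0.98P,\qquad\tfrac12\ell\le\sqrt{1.03P}.$$
Since $(\sqrt2+\sqrt{1.03})^2<6$, (14) proves (6). The required lower bound on $P$ follows from $4P\ge(1+X)\|x_0\|^2$. ∎

## Appendix B: Proof of Theorem 2

We first give a way to realize a prescribed trajectory. For a closed convex set $C$ containing $0$, let
$$F_C(x)=\frac{\|x\|^2-q\operatorname{dist}(x,C)^2}{2\eta}.$$
The function $\frac12\operatorname{dist}(x,C)^2$ is convex with 1-Lipschitz gradient $x-\Pi_Cx$, where $\Pi_C$ is the projection onto $C$. Thus $F_C$ satisfies Assumption 1, has minimizer $0$, and has gradient step $x^+=q(x-\Pi_Cx)$.

Given points $x_0,\dots,x_J$, put $b_i=x_i-x_{i+1}/q$. Suppose that
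$$\langle b_i,x_{i+1}\rangle\ge\max\{0,\langle b_k,x_{i+1}\rangle\}\qquad\text{for all }i,k<J.\tag{22}$$
For $C=\operatorname{conv}\{0,b_0,\dots,b_{J-1}\}$, this says that $x_i-b_i$ is normal to $C$ at $b_i$. Hence $\Pi_Cx_i=b_i$, and the points form a trajectory of $F_C$. Condition (22) is preserved by scaling, orthogonal maps, and appending zero entries.

In particular, consider
$$x_n=\omega-Z_n(\omega+a),\qquad\text{with }\langle x_J,a\rangle\ge0.\tag{23}$$
Every $b_i$ equals $\varepsilon a/q$, and backward induction gives $\langle x_n,a\rangle\ge0$ for all $n\le J$. So (23) is a trajectory of $F_C$ for the segment $C=[0,\varepsilon a/q]$.

Now take $M=d$, $\omega^\circ=(1,\dots,1)$, and $\phi\in(0,1)$ with $\phi d$ an integer. Client $m$ reads $\phi d$ cyclically consecutive entries, beginning with entry $m$, at count $J$. It reads the others at count $I$. Define $a_m=h_m-\omega^\circ$, where
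$$[h_m]_j=\begin{cases}Y^{-1/2},&n_{m,j}=I,\\[2pt]-Y^{-1/2}\dfrac{(1-\phi)X}{\phi Y},&n_{m,j}=J.\end{cases}$$
At $\omega=\omega^\circ$, the inner product in (23) is
$$(1+Y)\langle\omega^\circ,h_m\rangle-\|\omega^\circ\|^2-Y\|h_m\|^2.$$
Divided by $d$, this is a continuous function of $\phi$ alone. At $\phi=X/(X+Y)$ it equals $2\Lambda-2>0$. Fix a rational $\phi$ at which it is positive, and a suitable $d$.

With the $a_m$ now fixed, (23) holds for every client and all $\omega$ in a ball around $\omega^\circ$. Each entry is read at $J$ by a fraction $\phi$ of the clients, so the contributions of the $h_m$ cancel:
$$\frac1M\sum_m(\omega-y_m)=\big((1-\phi)X+\phi Y\big)(\omega-\omega^\circ).$$
On this ball, (2) multiplies $\omega-\omega^\circ$ by $1-\Gamma((1-\phi)X+\phi Y)$. This factor lies in $(0,1)$ for $0<\Gamma\le1$. ∎

## Appendix C: Proof of Theorem 3

Let entry 1 be read at $I$ and entry 2 at $J$, and write $\Delta=\omega^\circ-y$. Entries not used below stay zero. A client with $C=\mathbb R^d$ has $y=0$ and $\Delta=\omega^\circ$. It therefore suffices to find at most three other clients for which a positive combination of the $\Delta$'s is a negative multiple of $\omega^\circ$.

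### A. Case (a)

Put $s=\sqrt Y$, $t=(1-2s-s^2)/(1+2s-s^2)$, and $\omega^\circ=(1,1)$. The vectors $u^\pm=(1\pm s,1\mp s)/(1+s^2)$ satisfy $u^\pm\perp\omega^\circ-u^\pm$.

The first client uses (23) with $a=(1/Y-1)(\omega^\circ-u^-)$. This is valid because $x_J=(1-Y)u^-\perp a$. The vector $\omega^\circ+a$ is a positive multiple of $(1,-t)$, so $\Delta$ is a positive multiple of $(X,-Yt)$.

For the second client, let $C$ be the line through $0$ orthogonal to $u^+$. Then $x_n=q^nu^+$ for $n\ge1$, and
$$(1+s^2)\Delta=\big(s^2-s+X(1+s),\ s+2s^2-s^3\big).$$
As $X\le s^2$, this is a positive multiple of $(-t',1)$ for some $t'\ge t$. Finally,
$$(X,-Yt)+\frac{X+Yt}{1+t'}(-t',1)=\frac{X-Ytt'}{1+t'}\,\omega^\circ.$$
The last coefficient is negative, since $t>0$ and $X<Yt^2$ by hypothesis. ∎

### B. Case (b)

Put $\theta=(J-I)/I$. The class of losses grows with $\kappa$, so it suffices to take $\kappa=cI/\theta^2$. All limits below are as $\theta\to0$. In this limit $I\to\infty$, $q^J\to1$, and (9) holds.

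*Step 1: A rotating trajectory.* Identify $\mathbb R^2$ with $\mathbb C$. Fix an integer $H\ge2$ so large that, with $\chi=\tan(2\pi/(3H))$,
$$U=(1+\mathrm i\chi)^H\quad\text{satisfies}\quad|U|^2<2-16/c.$$
This is possible because $|U|\to1$ as $H\to\infty$. The argument of $U$ is $2\pi/3$.

Let $t_n=\sum_{i<n}q^{-i}$. Let $k_l=\lfloor I^{1/(H+1)}\rfloor^{H+1-l}$ for $1\le l\le H$, and $k_{H+1}=0$. Define, backward in $n$,
$$z_n=1-\frac{t_n}{t_J}+\mathrm i\chi\sum_{l=1}^Hz_{k_l}\Big(1-\frac{t_n}{t_{k_l}}\Big)_+,\qquad u_n=q^nz_n.$$
We have $t_{k_1}/t_J\to0$ and $t_{k_{l+1}}/t_{k_l}\to0$. Induction on $l$ gives $z_{k_{l+1}}\to(1+\mathrm i\chi)^l$. Since $k_1\le I$,
$$u_0\to U,\qquad u_I=\frac{Y-X}{Y}\sim\theta,\qquad u_J=0.\tag{24}$$

We check (22) for $(u_n)$. Here
$$b_i=q^i(z_i-z_{i+1})=\frac1{t_J}+\mathrm i\chi\sum_{l:\,k_l>i}\frac{z_{k_l}}{t_{k_l}},$$
so $b_i-b_{i+1}=\mathrm i\nu_iz_{i+1}$ with $\nu_i\ge0$. Therefore
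$$\begin{aligned}\langle z_{i+1},b_i\rangle&=\langle z_{i+2},b_{i+1}\rangle+q^{-i-1}|b_{i+1}|^2,\\ \det(z_{i+1},b_i)&=\det(z_{i+2},b_{i+1})+\nu_i|z_{i+1}|^2.\end{aligned}$$
The left-hand quantities vanish at $i=J-1$, so they are nonnegative for all $i$. In particular, $z_n$ turns counterclockwise about the origin as $n$ decreases.

The points $z_n$ are real and nonnegative for $n\ge k_1$. The others lie on the polygon with vertices $z_{k_l}$, whose total angle about the origin tends to $2\pi/3<\pi$. Hence, for small $\theta$, $\det(z_n,z_{n'})\ge0$ whenever $n\ge n'$. It follows that
$$\langle b_i-b_k,z_{i+1}\rangle=\begin{cases}\sum_{l=i}^{k-1}\nu_l\det(z_{l+1},z_{i+1}),&k>i,\\[2pt]\sum_{l=k}^{i-1}\nu_l\det(z_{i+1},z_{l+1}),&k<i,\end{cases}$$
is nonnegative. This proves (22).

Taking $\chi=0$ instead gives a straight trajectory that satisfies (22) and (24) with $U=1$.

*Step 2: Embedding.* For either trajectory, set
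$$x_n=(\theta u_n/4,\ q^n)\in\mathbb C\times\mathbb R.$$
This sequence also satisfies (22). Let $e=x_0/\|x_0\|$, and let $w$ be the normalized component of $(1,0)$ orthogonal to $e$. Then $\|x_0\|\to1$ and $w=(1,0)+O(\theta)$.

Take $(e+w)/\sqrt2$ and $(e-w)/\sqrt2$ as the first two coordinate axes, and complete them to an orthonormal basis. With $\bar x=(x_I+x_J)/2$ and $h=(x_I-x_J)/2$, the torn model has $y_1=\bar x_1+h_1$ and $y_2=\bar x_2-h_2$. By (9) and (24),
$$\langle x_0-y,e\rangle=\langle x_0-\bar x,e\rangle-\langle h,w\rangle=\theta^2\Big(\frac{|U|^2}{16}+\frac1c-\frac18+o(1)\Big),$$
$$\langle x_0-y,w\rangle=\langle x_0-\bar x,w\rangle-\langle h,e\rangle=\frac\theta4\big(\operatorname{Re}U+o(1)\big).$$
For small $\theta$, the first quantity is negative for both trajectories. The second is positive for the straight trajectory and negative for the rotating one.

*Step 3: Cancellation.* Express each trajectory in its own coordinates from Step 2 and divide it by $\|x_0\|$. Both now start at $\omega^\circ=e=(1,1,0)/\sqrt2$, with $w=(1,-1,0)/\sqrt2$. The straight trajectory has third entry zero.

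Give equal weights to the rotating trajectory and its reflection in the third coordinate, so that their third entries cancel. Then choose a positive weight for the straight trajectory that cancels the $w$-component. The resulting combination of the three $\Delta$'s is a negative multiple of $\omega^\circ$. ∎

## Appendix D: Proof of Theorem 4

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$. For random vectors $f(n)$ independent of the starting entry,
$$\mathbb E\sum_j[f(n_{m,j})]_j^2=\sum_n\Pr(n_m=n)\,\mathbb E\|f(n)\|^2.\tag{25}$$

Fix a round, put $b_m=\nabla F_m(\omega^*)$, and let $\xi_m(i)$ be the gradient noise. Let $\tilde x_m(n)$ be the noiseless trajectory from $\omega^\tau$ for the loss $F_m(x)-\langle b_m,x\rangle$. This loss has minimizer $\omega^*$, so
$$\|\tilde x_m(n)-\omega^*\|\le q^n\|\omega^\tau-\omega^*\|.$$

Put $d_n=\|x_m(n)-\tilde x_m(n)\|_{L^2}$. The gradient step is nonexpansive and the noise is conditionally centered. Hence $d_{n+1}^2\le(d_n+\eta b)^2+\eta^2\sigma^2$, and induction gives $d_n\le\eta(nb+\sqrt n\sigma)$. Summing the local updates, for $n\le A$,
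$$x_m(n)=\tilde x_m(n)-\eta nb_m-\eta\sum_{i<n}\xi_m(i)-r_m(n),$$
where
$$\|r_m(n)\|_{L^2}\le\eta L_c\sum_{i<n}d_i\le n\eta^2L_c(Ab+\sqrt A\sigma).$$

Insert this into (12). The terms in $b_m$ cancel, since $\sum_mp_mb_m=0$. Thus $\omega^{\tau+1}-\omega^*=V_1-V_2-V_3$, where $\omega^*+V_1$ is the update (12) computed from the $\tilde x_m$, and $V_2$ and $V_3$ collect the noise and the remainders.

Because $\gamma A/n_{m,j}\le1$, entry $j$ of $V_1$ is a convex combination of $[\omega^\tau-\omega^*]_j$ and the numbers $[\tilde x_m(n_{m,j})-\omega^*]_j$. Convexity of the square and (25) give
$$\|V_1\|_{L^2}^2\le(1-\alpha)e_\tau^2,\qquad e_\tau\triangleq\|\omega^\tau-\omega^*\|_{L^2}.$$

Given $\omega^\tau$ and the starting entries, $V_1$ is fixed, and the clients' contributions to $V_2$ are independent and centered. So $V_1$ and $V_2$ are orthogonal in $L^2$. By (25),
$$\|V_2\|_{L^2}\le c_2\triangleq\gamma A\eta\sigma\sqrt S,\qquad\|V_3\|_{L^2}\le c_3\triangleq\gamma A\eta^2L_c(Ab+\sqrt A\sigma).$$
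Consequently,
$$e_{\tau+1}\le\sqrt{(1-\alpha)e_\tau^2+c_2^2}+c_3.$$
The square root is increasing and $\sqrt{1-\alpha}$-Lipschitz in $e_\tau$, and it has the fixed point $c_2/\sqrt\alpha$. Since $1-\sqrt{1-\alpha}\ge\alpha/2$, induction gives
$$e_\tau\le(1-\alpha)^{\tau/2}e_0+\frac{c_2}{\sqrt\alpha}+\frac{2c_3}{\alpha},$$
which is (13). ∎
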